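# Path-length Bounds beyond Linear Losses: Semi-bandits and Reinforcement Learning under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Luo (2018) showed that regret under bandit feedback can be controlled by the path-length of the losses. We prove a path-length bound for a much larger class of problems, in which a policy pulls arms adaptively and its reward is an arbitrary bounded function of what it sees. Each of the $K$ arms carries an adversarial reward and produces an independent random outcome. The outcome distributions are unknown, lie in no parametric family, and drift by a total of $V$ in total variation. For every finite policy class $\Pi$, one algorithm has regret $\tilde O\big(K^5(\sqrt{T\ln|\Pi|}+V)\big)$ without knowing $V$. Examples include:

1. semi-bandits with nonlinear rewards or triggered arms;
2. Markov decision processes with adversarial rewards, changing transitions and bandit feedback;
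3. factored decision processes with exponentially many states.

The dependence on $T$ and $V$ is optimal up to logarithmic factors. In contrast with multi-armed bandits, $V$ can be replaced neither by a higher-order path-length nor by the path-length of the best policy. The algorithm estimates no model. It evaluates policies by splicing the current observation with stored ones, and refreshes the stored ones by exploration that costs nothing in expectation.

## 1 Introduction

In the adversarial semi-bandit problem, a learner repeatedly pulls a subset of $K$ arms, observes those arms, and competes with the best fixed subset. Wei and Luo (2018) proved that the regret can be bounded by how far the losses move over time, a quantity called the path-length. Their analysis relies on linearity. The loss of a subset is the sum of the losses of its arms, so observations from different rounds can be added up.

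Many problems with the same feedback are not linear. The spread of influence in a network is a polynomial of high degree in the edge probabilities. The value of a policy in a Markov decision process (MDP) is a polynomial in the transition probabilities, and the learner does not fully control which transitions it observes.

In such problems, limiting the drift determines whether one can learn at all. Unrestricted changes force regret that is linear in the number of rounds $T$ or exponential in the problem size (Tian et al., 2021). The usual response to a drift of total size $V$ is to track the current optimum. This costs $V^{1/3}T^{2/3}$, which is unavoidable for that goal (Besbes et al., 2014).

We show that against the best fixed policy, drift has only an additive cost. Omitting polynomial factors in the problem size, the results are as follows (see also Table 1).

- Regret $\tilde O(\sqrt T+V)$ is achievable in every problem where policies pull independent arms adaptively. The reward needs no smoothness or monotonicity. Drift is therefore free up to $V=\sqrt T$, where tracking gives $T^{5/6}$. (Section 3)
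- For MDPs with adversarial rewards and bandit feedback, $V$ counts only the movement of the transitions. The best earlier bound is $\tilde O(\sqrt T+C^P)$, where $C^P$ is the total distance from one fixed transition function (Jin et al., 2023). A single change at time $T/2$ can make $C^P=\Theta(T)$ while $V=O(1)$. The new bound also holds for factored MDPs. (Sections 3.2 and 3.3)
- The linear dependence on $V$ is necessary, even for very slow drift. Two refinements considered by Wei and Luo, second-order path-length and the path-length of only the best action, are both impossible here. (Section 4)

The algorithm is a form of exponential weights with three further ingredients.

- **Splicing.** Wei and Luo predict each arm by its latest observation. We use recent observations to complete what the played policy has just seen into a table of outcomes, and compute importance weights inside that table.
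- **Time scales.** A rarely pulled arm has only old samples. We evaluate each simulated run in the shortest time window that contains the samples it needs. If every policy needs each window only polynomially many times, then each change of the environment is charged only polynomially many times.
- **Free exploration.** That condition fails for policies the learner seldom plays. The same obstacle appears as the factor $\max_t 1/w_{t,i}$ in Section 3.2 of Wei and Luo (2018). We find such policies by simulation and play them in rare bursts, balanced so that the marginal distribution of play is unchanged.

**Related work.** Bubeck et al. (2019) sharpened the path-length bounds of Wei and Luo and extended them to linear bandits. Zhang (2026a) obtained second-order bounds for multi-armed bandits. These results need linear losses, and in that case they are stronger than ours. Triggered arms were introduced by Chen et al. (2016). Tracking bounds were proved for semi-bandits by Chen et al. (2021) and for MDPs by Wei and Luo (2021). They concern a stronger benchmark and also charge for changes in the rewards.

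For adversarial MDPs with fixed transitions, $\sqrt T$ regret is due to Jin et al. (2020), with sharper bounds by Li and Tsuchiya (2026) and Zhang (2026b). Arbitrary transitions are computationally hard (Abbasi-Yadkori et al., 2013) and statistically hard (Tian et al., 2021; Wang et al., 2026). Besides Jin et al. (2023), the closest positive results restrict the changes to a few steps of each episode (Schlisselberg et al., 2026) or weaken the benchmark (Liu et al., 2026).

Several of our tools have precedents.

- Policies are evaluated on a common table of outcomes by Ng and Jordan (2000), and on stitched transitions by Fonteneau et al. (2010).
- Random tests at many time scales appear in Auer et al. (2019).
- Geometrically sampled levels appear in Rhee and Glynn (2015) and Lykouris et al. (2018).
- Doubling the weight of uncovered objects goes back to Clarkson (1995).
- The smoothing of our estimator combines those of Auer et al. (2002) and Kocák et al. (2014).

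## 2 Problem Setup and Algorithm Overview

There are $K$ arms, with outcomes in a standard Borel space. Before the game, an oblivious adversary fixes a distribution $P_{t,x}$ and a number $r_{t,x}\in[0,1]$ for each round $t$ and arm $x$. The outcomes $Y_t(x)\sim P_{t,x}$ are independent across arms and rounds.

A *policy* is a measurable deterministic rule that pulls distinct arms one at a time, based on the outcomes seen so far, and then stops. Let $X(\pi,y)$ be the set of arms that $\pi$ pulls when the outcomes are $y$. Its reward in round $t$ is
$$\sum_x \phi_x(\pi,Y_t)\,r_{t,x}.$$
The known functions $\phi_x(\pi,y)\ge0$ sum to at most one, vanish for $x\notin X(\pi,y)$, and depend on $y$ only through the pulled outcomes.

In each round the learner runs a policy from a finite class $\Pi$, and observes $Y_t(x)$ and $r_{t,x}$ for the pulled arms. Writing $G_t(\pi)$ for the expected reward of $\pi$ in round $t$, we define
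$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\sum_{t=1}^T G_t(\pi)-\mathbb E\sum_{t=1}^T G_t(\pi_t),\qquad V=\sum_{t=2}^T\sum_{x}\mathrm{TV}(P_{t,x},P_{t-1,x}).$$

**Notation.** For an interval $W$ of rounds, $V_{W,x}$ is the path-length of arm $x$ within $W$, and $V_W=\sum_xV_{W,x}$. The notation $\tilde O$ hides factors polylogarithmic in $K$ and $T$. We assume $|\Pi|\ge2$ and $T\ge4\ln|\Pi|$, since otherwise the result is trivial.

### 2.1 Algorithm Overview

We call the algorithm Splice. Its parameters are
$$J=\Big\lfloor\tfrac12\log_2\tfrac{T}{\ln|\Pi|}\Big\rfloor,\quad n=2^J,\quad R=4J^2,\quad k=\lceil\log_2(8RJKn^4)\rceil,$$
$$C=48KJk,\quad D=J^2(C+1),\quad \beta=\frac1{16R^2K^2CD},$$
$$c=\frac{2J}{\beta},\quad B=6Kck,\quad \eta=\frac1{3BRJn}.$$
Thus $k\ge9$, $C=\tilde O(K)$, $KJ\le c=\tilde O(K^4)$ and $B=\tilde O(K^5)$. At a cost of at most $n$ in regret, we assume that $n$ divides $T$.

We first describe an *ideal process* that explores as much as it likes. The actual learner carries out only a random part of it.

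**Windows and weights.** A *window of scale* $j\in\{0,\dots,J\}$ is a dyadic interval of $2^j$ rounds, and $W_t^j$ is the one containing $t$. The algorithm keeps weights $w(\pi)$, initially one. Let $p_t$ be the normalized weights at the start of round $t$. Let $w_W$ and $q_W$ be the weights and normalized weights at the start of $W$.

**Cells and tables.** Each window $W$ of positive scale has a *cell* $(W,i)$ for each *level* $i\in\{0,\dots,J-1\}$. A cell holds a set of *flagged* policies and $D$ sample slots per arm, all initially empty. The slots are labelled by triples $(j,i,u)$ consisting of a positive scale, a level, and an index $u\in\{0,\dots,C\}$. An arm is *stocked* in a cell once all its slots there are full.

The *mask* $M_t^{j,i}$ is the set of arms stocked before round $t$ in some cell $(W_t^{j'},i')$ with $j'\le j$ and $i'\le i$. The *table* $\xi_t^{j,i,u}$ assigns to each of these arms the content of slot $(j,i,u)$ in the first such cell, in lexicographic order of $(j',i')$. By convention, $M_t^{0,i}=\emptyset$, and $M_t^{j,J}=[K]$ for $j\ge1$.

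**Levels of policies.** Let $\ell_t^0(\pi)=0$. Let $\ell_t^j(\pi)$ be the least $i\ge\ell_t^{j-1}(\pi)$ such that $\pi$ is not flagged in $(W_t^j,i)$ at the start of round $t$, or $J$ if there is none. With $W=W_t^j$, define
$$M_t^j(\pi)=M_t^{j,\ell_t^j(\pi)},\qquad \nu_t^{j,i}(\pi)=\frac{q_W(\pi)\,2^{\min\{i,\ell_t^j(\pi)\}}}{Z_t^{j,i}},$$
where $Z_t^{j,i}$ normalizes. The masks $M_t^j(\pi)$ increase with $j$. Also $\nu_t^{j,0}=q_W$ and $\nu_t^{j,i+1}\le2\nu_t^{j,i}$. The distribution $\nu_t^{j,i}$ uses only flags of levels below $i$.

**Tests.** A policy is a *candidate* of cell $(W_t^j,i)$ in round $t$ if $\ell_t^{j-1}(\pi)\le i\le\ell_t^j(\pi)$. This condition does not depend on the cell's own flags.

The cell has $C$ testers. In each round, tester $u\in[C]$ fires independently with probability $\beta$. If it fires, it *marks* every candidate whose run on $\xi_t^{j,i,u}$ tries to pull an arm outside $M_t^{j,i}$.

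At the end of the round, the flagged set becomes the set of policies marked so far by at least $k$ testers. If that set has $q_W$-mass above $2^{-i}/R$, the flags are instead left unchanged.

**Credits.** Each window of positive scale draws an independent *permit* $L_W\in\{0,1,\dots\}$ with
$$\Pr[L_W\ge i]=\lambda_i=1-(1-2^{-i})^{1/J}\ \ge\ 2^{-i}/J.$$

Suppose round $t$ is a *probe* of cell $(W,i)$, where $W$ has scale $j$, and policy $\sigma_t$ is played. Let the spliced table $f$ equal $Y_t$ on the pulled arms and $\xi_t^{j,i,0}$ on the rest of the mask. Define
$$\psi_x(\pi,y)=\phi_x(\pi,y)\,\mathbf 1\big\{\ell_t^j(\pi)=i,\ X(\pi,y)\subseteq M_t^j(\pi),\ X(\pi,y)\not\subseteq M_t^{j-1}(\pi)\big\},$$
which depends only on the entries of $y$ in $M_t^{j,i}$. Then set
$$\Phi_x=\sum_\pi\nu_t^{j,i}(\pi)\psi_x(\pi,f),\qquad \hat r_x=\frac{\psi_x(\sigma_t,f)\,r_{t,x}+2^i/n}{\Phi_x+2^i/n},$$
$$\hat g_t(\pi)=\frac{R\,\mathbf 1\{L_W\ge i\}}{\lambda_i}\sum_x\psi_x(\pi,f)\,\hat r_x.$$

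The *credit* $\hat g_W(\pi)$ is the sum of the first $B$ nonzero terms $\hat g_t(\pi)$ over the probes of $W$'s own cells, plus the bonus
$$b_W(\pi)=\frac{2c\,\mathbf 1\{L_W\ge J\}}{\lambda_J}\,\mathbf 1\{\ell_t^j(\pi)=J\text{ for some }t\in W\}.$$

> **Algorithm 1: round $t$ of the ideal process**
>
> 1. Draw a positive scale $j$ and a level $i$ uniformly, and let $W=W_t^j$.
> 2. Do one of the following.
>    - *Balance* (probability $1/2$): play a policy drawn from $2p_t-q_W$.
>    - *Collect* (probability $1/4$): play $\sigma_t\sim\nu_t^{j,i}$ and draw an arm $x$ uniformly. If $x$ was pulled, store $Y_t(x)$ in its next free slot in $(W,i)$, if any.
>    - *Probe* (probability $1/4$): play $\sigma_t\sim\nu_t^{j,i}$ and compute $\hat g_t$.
> 3. Run the tests of all current cells.
> 4. For each window $W'$ of positive scale that ends at $t$, in increasing order of scale, update
> $$w\leftarrow w+w_{W'}\big(e^{\eta\hat g_{W'}}-1\big).$$

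**The actual learner.** Let $\bar L_W=\max_{W'\supseteq W}L_{W'}$. Splice maintains only the cells $(W,i)$ with $i\le\bar L_W$. Suppose it is asked to collect or probe at a level $i>l=\bar L_W$. It then discards that round's feedback and draws its policy from
$$\frac{\Lambda_l\,\nu_t^{j,l}-\Lambda_{l+1}\,\nu_t^{j,l+1}}{\Lambda_l-\Lambda_{l+1}},\qquad\text{where }\Lambda_l=\Pr[\bar L_W\ge l].\tag{1}$$
In every other respect it follows Algorithm 1.

**Computational efficiency.** Given routines for running policies and evaluating $\phi$, Splice takes time polynomial in $K$, $T$ and $|\Pi|$. For exponentially large policy classes, our guarantees are statistical only.

## 3 Regret of Splice

The first two lemmas show that the algorithm is well defined and that its exploration costs nothing in expectation. All proofs are in the appendix.

**Lemma 1.** *For every window $W$ of scale $j\ge1$ and every $t\in W$:*

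*(i) $0\le\eta\hat g_W\le1$;*

*(ii) $p_t\ge\big(1-\frac{|W|}{2n}\big)q_W$;*

*(iii) $\sum_\pi q_W(\pi)2^{\ell_t^j(\pi)}\le2$.*

**Lemma 2.** *Splice can be coupled with the ideal process so that both have the same weights. Its expected reward in round $t$ is $\mathbb E\langle p_t,G_t\rangle$.*

It remains to analyze the ideal process. With the masks held fixed and $y\sim\bigotimes_xP_{t,x}$, define
$$\alpha_t^j(\pi)=\Pr_y\big[X(\pi,y)\not\subseteq M_t^j(\pi)\big].$$
Let $g_t^j(\pi)$ be the part of $G_t(\pi)$ earned on the event that $X(\pi,y)$ is contained in $M_t^j(\pi)$ but not in $M_t^{j-1}(\pi)$. Since the masks are nested, for every $j_0$,
$$g_t^j\le\alpha_t^{j_0}\ \text{ for } j>j_0,\qquad G_t-\alpha_t^{j_0}\le\sum_{j=1}^{j_0}g_t^j\le G_t.\tag{2}$$
For $W$ of scale $j$, put $g_W=\sum_{t\in W}g_t^j$.

Call $W$ *calm* if $V_W\le1/(RC)$. Say that $\pi$ is *covered in* $W$ if every window $W'\subseteq W$, of any scale $j'$, satisfies $\sum_{t\in W'}\alpha_t^{j'}(\pi)\le c$. The next lemma is the main step. It holds however small the weight of $\pi$ is.

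**Lemma 3.** *Let $W$ be calm. Conditionally on the history before $W$, each policy is covered in $W$ with probability at least $1-1/n$.*

Coverage makes the credits accurate. Let $\rho_W(\pi)\le1$ be the ratio of $w_W(\pi)$ to the weight of $\pi$ just before the update for $W$. Put $\varepsilon_W=20RJc\,(V_W+|W|/n)$.

**Lemma 4.** *Let $W$ have positive scale.*

*(a) $\mathbb E\langle q_W,\hat g_W\rangle\le\mathbb E\langle q_W,g_W\rangle+\varepsilon_W$.*

*(b) If $W$ is calm, then $\eta\,\mathbb E\langle q_W,\hat g_W^2\rangle\le\varepsilon_W$.*

*(c) If $W$ is calm, then for every $\pi$,*
$$\mathbb E[\rho_W(\pi)\hat g_W(\pi)]\ge\mathbb E\big[g_W(\pi)-2Rc\,(1-\rho_W(\pi))\big]-\varepsilon_W.$$

Summing over windows gives the main result.

**Theorem 5.** *For every finite policy class and every oblivious adversary, Splice guarantees*
$$\mathrm{Reg}_T=\tilde O\Big(K^5\big(\sqrt{T\ln|\Pi|}+V\big)\Big).$$
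*The algorithm does not use $V$.*

**Table 1.** Instances of Theorem 5. In each row the new bound is $\sqrt T+V$, up to logarithms and polynomial factors in $K$ and $\ln|\Pi|$.

| Sec. | Problem | Arms | Earlier bound |
|---|---|---|---|
| 3.1 | Nonlinear or triggered semi-bandit | Items or edges | $\sqrt T+V^{1/3}T^{2/3}$, for smooth rewards |
| 3.2 | MDP with adversarial rewards | State–action pairs | $\sqrt T+C^P$ |
| 3.3 | Factored MDP with adversarial rewards | Local conditional distributions | None of polynomial size known to us |

### 3.1 Nonlinear and Triggered Semi-bandits

Let the reward be any known function $F(\pi,y)\in[0,1]$ of the policy and the pulled outcomes. Add an arm $0$ that every policy pulls, and set $\phi_0=F$ and $r_{t,0}=1$. Theorem 5 then applies.

This covers the maximum or median of the chosen arms, with continuous outcomes allowed. It covers sequential search with inspection costs, after rescaling. It also covers influence maximization in the independent cascade model with edge feedback. There the arms are the edges, and a seed set pulls the edges leaving each activated node. The benchmark is the best seed set, with no approximation factor.

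### 3.2 MDPs with Changing Transitions

Consider an episodic MDP with $H$ layers, $S$ states per layer, $A$ actions and a fixed initial state. Rewards lie in $[0,1]$ and are observed only along the trajectory.

Make each state–action pair an arm whose outcome is the next state, and let $\phi_x=1/H$ on visited pairs. Take $\Pi$ to be the $A^{SH}$ deterministic Markov policies. Randomized Markov policies are mixtures of these.

**Corollary 6.** *Let $V$ be the path-length of the transitions, summed over state–action pairs. For arbitrary rewards, the regret against the best Markov policy is*
$$\tilde O\big(H(SAH)^5(\sqrt{SHT}+V)\big).$$

Jin et al. (2023) define $C^P=\min_{P'}\sum_{t,h}\max_{s,a}\|P_t(\cdot|s,a)-P'(\cdot|s,a)\|_1$, with the maximum taken over layer $h$. The triangle inequality gives $V\le SA\,C^P$, so Corollary 6 recovers their $\sqrt T+C^P$ bound with a larger polynomial factor. If the transitions change $L$ times, it gives $\sqrt T+L$.

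### 3.3 Factored MDPs

Suppose the state has $d$ variables. Each is redrawn independently given a set of parent state and action variables with at most $m$ joint values. The reward of a step is a sum of $d$ adversarial terms in $[0,1]$, one for each parent set, and these terms are observed.

Use one arm for each step, variable and parent value, with $\phi_x=1/(Hd)$ on pulled arms. The regret against any finite class of possibly history-dependent policies is
$$\tilde O\big(Hd\,(Hdm)^5(\sqrt{T\ln|\Pi|}+V)\big).$$
This is polynomial in $d$ and $\ln|\Pi|$, although the number of states is exponential in $d$.

## 4 Lower Bounds

The $\sqrt T$ term is needed even when $V=0$ (Auer et al., 2002). We now show that the second term cannot be refined in the ways that are possible for multi-armed bandits. Both constructions are MDPs of size polylogarithmic in $T$, with rewards only in the last layer.

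### 4.1 No Higher-order Path-length Bound

**Theorem 7.** *Let $u,m\ge1$ be integers with $2um\le T$. For every algorithm there is a sequence of MDPs with $S=3$ and $A,H=O(\log T)$ on which $\mathrm{Reg}_T\ge m/4$. Each transition distribution in this sequence moves by at most $1/u$ per round and by at most $m$ in total.*

Hence $\tilde\Omega(V)$ regret is unavoidable at every speed of drift. For a fixed $q>1$, take $u\approx T^{1/(2q)}$ and $m\approx T/(2u)$. The sum of the $q$-th powers of the movements is then $\tilde O(\sqrt T)$, while the regret is $\Omega(T^{1-1/(2q)})$. The proof slows down a lock of the kind used by Tian et al. (2021) by placing it behind a rare transition.

### 4.2 No Bound in Terms of the Best Policy Alone

**Theorem 8.** *For every algorithm there are a sequence of MDPs with $S,A,H=O(\log^2T)$ and a policy $\pi^\star$ with the following properties. The distribution $P_t(\cdot|s,\pi^\star(s))$ is constant in $t$ for every state $s$, and the regret against $\pi^\star$ is at least $T/4$.*

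## 5 Conclusions and Discussions

When arms are independent and observed on being pulled, the worst-case price of drift is its first-order path-length, whatever the reward function and however the arms are reached. Three questions remain:

1. What is the right dependence on $K$? We have not optimized it.
2. For which large policy classes can the rate be attained efficiently?
3. What is achievable against adaptive adversaries? Our analysis needs the environment to be independent of the permits.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Since $2^i\le n$, we have $\hat r_x\le2/(\Phi_x+2^i/n)$. With $\lambda_i\ge2^{-i}/J$, this gives $\hat g_t\le2RJn$. Also $b_W\le2cJn$. Hence $\hat g_W\le3BRJn=1/\eta$, which is (i).

We prove (ii) and (iii) together by induction on $t$. Suppose (ii) holds through round $t$. If $\ell_t^j(\pi)=i+1$, then $\pi$ is flagged in a cell $(W',i)$ with $t\in W'\subseteq W$. That cell's flagged set has $q_{W'}$-mass at most $2^{-i}/R$. By (ii), its $q_W$-mass is at most $2^{1-i}/R$. There are at most $J^2$ cells to consider, so
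$$\sum_\pi q_W(\pi)2^{\ell_t^j(\pi)}\le1+4J^2/R=2.$$
This proves (iii) through round $t$. In particular $1\le Z_t^{j,i}\le2$.

In a probe of $(W,i)$, every policy with $\psi_x\ne0$ has $q_W(\pi)=Z_t^{j,i}2^{-i}\nu_t^{j,i}(\pi)$. Moreover $\psi_x(\sigma_t,f)=\psi_x(\sigma_t,Y_t)$. Therefore
$$\langle q_W,\hat g_t\rangle\le\frac{R\,\mathbf 1\{L_W\ge i\}}{\lambda_i}\Big(Z_t^{j,i}2^{-i}\sum_x\psi_x(\sigma_t,Y_t)r_{t,x}+\frac{2K}n\Big)\le4RJK.\tag{3}$$
For a completed window, (iii) also gives
$$q_W\{\pi:\ell_s^j(\pi)=J\text{ for some }s\in W\}\le2|W|/n,\tag{4}$$
so $\langle q_W,b_W\rangle\le4cJ|W|$.

Now let $W\ni t+1$. Every window $W'$ updated since the start of $W$ lies inside $W$. Its update multiplies $\|w\|_1$ by at most $\exp(2\eta\langle q_{W'},\hat g_{W'}\rangle)$. The product of these factors is at most
$$\exp\big(2\eta|W|(4RJK+4cJ^2)\big)\le\exp\big(|W|/(2n)\big).$$
Weights never decrease, so (ii) holds in round $t+1$. ∎

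**Proof of Lemma 2.** Apart from the weights, cell $(W,i)$ uses only cells $(W',i')$ with $W'\subseteq W$ and $i'\le i$. Since $\bar L_{W'}\ge\bar L_W\ge L_W$, the learner can compute every maintained cell, every credit, and the distributions $\nu_t^{j,l}$ for $l\le\bar L_W+1$. It can thus share its weights with the ideal process.

We have $\Lambda_l=1-(1-2^{-l})^a$ with $a=(J-j+1)/J\le1$. The function $z\mapsto1-(1-z)^a$ is convex and vanishes at zero, so $\Lambda_{l+1}\le\Lambda_l/2$. Hence (1) is a probability distribution. By Lemma 1, so is $2p_t-q_W$.

The state of the ideal process before round $t$ depends only on permits of completed windows. It is therefore independent of $\bar L_{W_t^j}$. Given this state and a request to collect or probe in $(W,i)$, the learner's policy has law
$$\Lambda_i\nu_t^{j,i}+\sum_{l<i}\big(\Lambda_l\nu_t^{j,l}-\Lambda_{l+1}\nu_t^{j,l+1}\big)=q_W.$$
Averaging with the balancing rounds gives $p_t$. The policy is independent of $Y_t$, and the claim follows. ∎

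## Appendix B. Lemmas for Reused Samples

**Lemma 9.** *Several procedures access a finite family of independent shared variables. Each has independent private randomness, adaptively reads at most $K$ shared variables, and outputs a bit. Let $Q$ be the sum of the bits and $\mu=\mathbb EQ$. Suppose each shared variable is read by at most $\theta$ procedures in expectation. Then*
$$\Pr[Q\ge1]\ge\frac{\mu}{1+\mu+K\theta}.$$
*Moreover, $\Pr[Q\ge2bk]\le2^{1-k}$ for every $b\ge\max\{1,\mu,K\theta\}$.*

**Proof.** Condition on the transcripts of any $v$ given procedures. They have read at most $vK$ variables, and the unread variables keep their joint law. Replace the read variables by independent copies.

Any other procedure, run on the modified family, has its unconditional law. It agrees with its actual run unless it reads a replaced variable. The conditional expected sum of the other bits is therefore at most $\mu+vK\theta$. By induction,
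$$\mathbb E[Q(Q-1)\cdots(Q-l+1)]\le\prod_{v=0}^{l-1}(\mu+vK\theta).$$

The case $l=2$ and the inequality $\Pr[Q\ge1]\ge\mu^2/\mathbb EQ^2$ give the first claim. In general $\mathbb E\binom Ql\le b^l$, so $\mathbb E(1+\frac1{2b})^Q\le2$. Since $(1+\frac1{2b})^{2b}\ge2$, Markov's inequality gives the second claim. ∎

**Independence in the ideal process.** Whether a policy pulls $x$ does not depend on $Y_t(x)$, and a collecting round retains no other outcome. We may therefore generate the ideal process as follows without changing its law.

For each slot of arm $x$ and each round $s$, draw an independent sample from $P_{s,x}$ in advance. It becomes the slot's content if the slot is filled in round $s$. Also give each possible choice of cell and round type its own independent randomness for the policy and the outcomes.

For a window $W$ of scale $j$, we use two $\sigma$-fields.

- $\mathcal H_{W,i}$ contains all randomness except the tester coins of $(W,i)$ and the samples for slots $(j,i,u)$, $u\ge1$, in cells inside $W$. The omitted variables act only through the flags of $(W,i)$. During $W$, these flags do not affect the weights, the masks and flags of smaller windows, the masks $M_t^{j,i}$, the candidates of $(W,i)$, or the filling times behind the tables $\xi_t^{j,i,u}$. All of these are $\mathcal H_{W,i}$-measurable.
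- $\mathcal G_W$ contains all randomness except $L_W$, the samples for slots $(j,\cdot,0)$ in cells inside $W$, and the policies and outcomes of $W$'s own probes. The omitted variables act only through $\hat g_W$. So all masks, levels and filling times during $W$ are $\mathcal G_W$-measurable, as is $\rho_W$.

In each case, the contents of the omitted slots are conditionally independent. A slot filled in round $s$ has law $P_{s,x}$.

**Pair tables.** Work under one of these conditionings, with a table $\xi_t$ built from the omitted slots. Using private randomness, maximally couple each entry $\xi_t(x)$ with a variable $\xi_t^\circ(x)\sim P_{t,x}$. Outside the mask, let both be the same fresh sample from $P_{t,x}$.

We call $(\xi_t^\circ,\xi_t)$ a *pair table*. Its pairs are independent across arms. An arm is *faulty* if its two entries differ. The *true run* of $\pi$ is its run on the first entries.

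**Lemma 10.** *Let $\pi$ be covered in both halves of a window $W$ of scale $j$. For each $t$ in a fixed subset of $W$, take a pair table for $\xi_t^{j,i_t,u}$, where $\ell_t^{j-1}(\pi)\le i_t<J$. In expectation, each stored sample is used by at most $2c$ of the true runs of $\pi$, and at most $2cJV_W$ of these runs pull a faulty arm.*

**Proof.** Suppose the entry for $x$ in round $t$ comes from a window $W'$ of scale $j'$. Then
$$x\notin M_t^{j'-1,i_t}\supseteq M_t^{j'-1}(\pi).$$
So the true run pulls $x$ with probability at most $\alpha_t^{j'-1}(\pi)$. These numbers sum to at most $2c$ over $t\in W'$, which proves the first claim.

The arm is faulty with probability at most $V_{W',x}$, independently of whether it is pulled. Summing over arms, rounds and windows gives at most $2c\sum_{W'\subseteq W}V_{W'}\le2cJV_W$. ∎

This proof uses only the marginal law of each pair table.

## Appendix C. Proof of Lemma 3

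Every policy is covered in a window of scale zero. Every subwindow of a calm window is calm.

**Step 1: the tests are accurate.** Fix a cell $(W,i)$ with $W$ calm of scale $j$. Define
$$a_t(\pi)=\mathbf 1\{\pi\text{ is a candidate in round }t\}\,\Pr_y\big[X(\pi,y)\not\subseteq M_t^{j,i}\big],$$
and let $a(\pi)=\sum_{t\in W}a_t(\pi)$. Condition on $\mathcal H_{W,i}$, and suppose $\pi$ is covered in both halves of $W$. The testers are now independent.

Fix a tester and a round $t$, and let $\mu_t=\beta\sum_{s\in W,\,s\le t}a_s(\pi)$. Consider the rounds up to $t$ in which the tester fires and $\pi$ is a candidate. Let $Q$ count those in which the true run leaves the mask. Then $\mathbb EQ=\mu_t$.

By Lemma 10, Lemma 9 applies with $\theta=2\beta c=4J$. Also by Lemma 10, the probability that any of these runs pulls a faulty arm is at most $2\beta cJV_W=RV_W\le1/C$. If none does, the tester has marked $\pi$ exactly when $Q\ge1$. Thus
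$$\frac{\mu_t}{1+\mu_t+4KJ}-\frac1C\le\Pr[\text{the tester marks }\pi\text{ by round }t]\le\mu_t+\frac1C.$$

We say that the cell *errs* on such a policy in either of two cases.

- The policy gets $k$ marks although $a(\pi)\le1/(\beta C)$. The expected number of marks is at most $2$, so this has probability at most $2^k/k!\le2^{-k}$.
- The policy has fewer than $k$ marks at the end of the first round with $\mu_t\ge1$. The expected number is at least $C/(6KJ)-1\ge7k$, so a Chernoff bound gives probability at most $2^{-k}$.

A cell does not err on a policy that is not covered in both halves, by convention.

**Step 2: most candidates rarely leave the mask.** Let $z_{t,x}$ be the probability, given the past, that round $t$ fills a slot of $x$ in $(W,i)$. At most $D$ slots of $x$ are filled. The process
$$\exp\Big(\sum_t\big(z_{t,x}/2-\mathbf 1\{\text{a slot of }x\text{ is filled at }t\}\big)\Big)$$
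is a supermartingale. Hence $\sum_tz_{t,x}\le2(D+k)\le4D$, except with probability $2^{-k}$.

If $x\notin M_t^{j,i}$, then a policy drawn from $\nu_t^{j,i}$ pulls $x$ with probability $RKz_{t,x}$. On candidates, $q_W\le2^{1-i}\nu_t^{j,i}$. So when the preceding bound holds for all arms,
$$\langle q_W,a\rangle\le8RK^2D\,2^{-i}.$$
By Markov's inequality and the choice of $\beta$,
$$q_W\{\pi:a(\pi)>1/(\beta C)\}\le2^{-i}/(2R).\tag{5}$$

**Step 3: induction on the scale.** Let $U_W$ be the set of policies on which some cell inside $W$ errs. There are at most $nJ$ such cells. Given the history before $W$, each policy therefore lies in $U_W$ with probability at most $2nJ2^{-k}$. By Markov's inequality,
$$q_W(U_W)\le1/(2Rn),\tag{6}$$
except with probability $4RJn^22^{-k}$.

Suppose (5) and (6) hold for all cells and windows inside $W$. We show by induction that for each $W'\subseteq W$, every $\pi\notin U_{W'}$ is covered in $W'$.

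By the induction hypothesis, such a policy is covered in both halves of $W'$. So any policy with $k$ marks in $(W',i)$ lies in $U_{W'}$ or has $a(\pi)>1/(\beta C)$. By (5) and (6), these policies have mass at most $2^{-i}/R$. Hence the flags are always updated.

A policy $\pi\notin U_{W'}$ is therefore flagged by the end of the first round with $\mu_t\ge1$. Writing $j'$ for the scale of $W'$, the rounds with $\ell_t^{j'}(\pi)=i$ contribute at most $1/\beta+1\le2/\beta$ to $\sum_{t\in W'}\alpha_t^{j'}(\pi)$. Rounds at level $J$ contribute nothing. The total is at most $2J/\beta=c$, which completes the induction.

A fixed policy thus fails to be covered with probability at most
$$(2nJ+4RJn^3+nJK)\,2^{-k}\le1/n.\qquad∎$$

## Appendix D. Proof of Lemma 4

Let $W$ have scale $j$. Given the past, each round of $W$ probes a given cell $(W,i)$ with probability $1/R$.

**Part (a).** In a probe of $(W,i)$, the mean of $Z_t^{j,i}2^{-i}\sum_x\psi_x(\sigma_t,Y_t)r_{t,x}$ is
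$$\sum_{\pi:\,\ell_t^j(\pi)=i}q_W(\pi)g_t^j(\pi).$$
Take expectations in (3), sum over rounds and levels, and bound the bonus using (4). This gives
$$\mathbb E\langle q_W,\hat g_W\rangle\le\mathbb E\langle q_W,g_W\rangle+(2KJ+4c)|W|/n,$$
which proves (a).

**The spliced pair table.** Condition on $\mathcal G_W$ and consider a probe of $(W,i)$. Let $(\xi^\circ,\xi)$ be a pair table for $\xi_t^{j,i,0}$. Extend $Y_t$ to an independent pair table $(Y_t,Y_t')$ with the same law. Let $(f^\circ,f')$ equal $(Y_t,Y_t')$ on $X(\sigma_t,Y_t)$ and $(\xi^\circ,\xi)$ elsewhere.

For each value of $\sigma_t$, this operation resamples the coordinates that an adaptive procedure did not read. So $(f^\circ,f')$ has the law of a pair table and is *independent of $\sigma_t$*.

Let $F_t$ be the event that it has no faulty arm. On $F_t$, the algorithm's table $f$ equals $f^\circ$ on the mask. Averaging over $\sigma_t$ alone then gives
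$$r_{t,x}\le\mathbb E_{\sigma_t}\hat r_x=\frac{\Phi_xr_{t,x}+2^i/n}{\Phi_x+2^i/n}\le1,\qquad \Phi_x\,\mathbb E_{\sigma_t}\hat r_x^2\le2.\tag{7}$$

For every $t\in W$, let $e_t(\pi)$ be the probability that a pair table for $\xi_t^{j,\ell_t^j(\pi),0}$ has a faulty arm and that the true run of $\pi$ leaves $M_t^{j-1}(\pi)$. Set $e_t(\pi)=0$ if $\ell_t^j(\pi)=J$.

Given the true run, some unpulled arm is faulty with probability at most $V_W$. Lemma 10 handles the pulled arms. So if $\pi$ is covered in $W$,
$$\sum_{t\in W}e_t(\pi)\le2cJV_W+V_W\sum_{t\in W}\alpha_t^{j-1}(\pi)\le4cJV_W.\tag{8}$$

**Part (b).** By Cauchy–Schwarz, $\hat g_W^2\le2b_W^2+2B\sum_t\hat g_t^2$. We bound three contributions to $\eta\,\mathbb E\langle q_W,\hat g_W^2\rangle$.

- Since $\eta b_W\le1$, the bonus contributes at most $8c|W|/n$ by (4).
- In a probe, Jensen's inequality and (7) give
$$\mathbb E\big[\langle q_W,\hat g_t^2\rangle\mathbf 1_{F_t}\mid\mathcal G_W\big]\le\frac{R^2}{\lambda_i}\,2^{1-i}\cdot2K\le4R^2JK.$$
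A round probes one of $W$'s cells with probability $J/R$. These terms therefore contribute at most $3JK|W|/n$.
- On the complement of $F_t$, use $\eta B\hat g_t\le1$, inequality (3), and the independence of $\sigma_t$ from $(f^\circ,f')$. The contribution is at most
$$2\,\mathbb E\sum_{t\in W}\langle q_W,e_t\rangle+4KJ|W|/n.$$
By (8) and Lemma 3, the expectation here is at most $4cJV_W+|W|/n$.

The three contributions sum to at most $8cJV_W+17c|W|/n\le\varepsilon_W$.

**Part (c).** If $\ell_t^j(\pi)<J$, let $\chi_t$ be $R$ times the indicator that round $t$ probes $(W,\ell_t^j(\pi))$. Otherwise let $\chi_t=1$. Put $\tilde g=\sum_{t\in W}\chi_tg_t^j(\pi)$. Then $\tilde g$ is $\mathcal G_W$-measurable, $\tilde g\le R|W|$, and $\mathbb E\tilde g=\mathbb Eg_W(\pi)$.

Condition on $\mathcal G_W$ and suppose $\pi$ is covered in $W$. By (2), $g_W(\pi)\le2c$, so $\tilde g\le2Rc$. If some rounds are at level $J$, the bonus has conditional mean $2c$, which is at least their contribution to $\tilde g$. In a probe at the level of $\pi$, (7) gives
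$$\mathbb E[\hat g_t(\pi)\mid\mathcal G_W]\ge\chi_t\big(g_t^j(\pi)-e_t(\pi)\big).$$

It remains to bound the effect of keeping only $B$ terms. If $\hat g_t(\pi)\ne0$, then the run of $\pi$ on $f^\circ$ leaves $M_t^{j-1}(\pi)$ or pulls a faulty arm.

For each probe at the level of $\pi$, regard the indicator of this event as the output of a procedure. It reads the stored samples of the arms that $\pi$ pulls. Its private randomness consists of $\sigma_t$, $(Y_t,Y_t')$ and the couplings. By coverage and Lemma 10, Lemma 9 applies with
$$\theta=2c,\qquad \mu\le2c+2cJV_W\le3c,\qquad b=3Kc.$$
So more than $B=2bk$ terms are nonzero with probability at most $2^{1-k}$. The discarded terms have mean at most $2RJn|W|\,2^{1-k}\le|W|/n$.

Together with (8), this gives
$$\mathbb E[\hat g_W(\pi)\mid\mathcal G_W]\ge\tilde g-4RJcV_W-|W|/n.$$
Multiply by $\rho_W(\pi)$ and use $\rho_W(\pi)\tilde g\ge\tilde g-2Rc(1-\rho_W(\pi))$.

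When $\pi$ is not covered, use $\hat g_W\ge0$. By Lemma 3, that event contributes at most $R|W|/n$ to $\mathbb E\tilde g$. The errors total at most $\varepsilon_W$. ∎

## Appendix E. Proof of Theorem 5

Windows of scale zero are calm, so the maximal calm windows partition the rounds. Each either has scale $J$ or is half of a window that is not calm. Each scale has at most $RCV$ windows that are not calm. The number $m$ of maximal calm windows therefore satisfies
$$m\le T/n+2JRCV.$$

Let $W'$ be a calm window of scale $j'$, and let $q$ be any distribution determined before it starts. Lemma 3 gives
$$\mathbb E\sum_{t\in W'}\langle q,\alpha_t^{j'}\rangle\le c+1\le2c.\tag{9}$$

In what follows, sums over $W$ run over windows of positive scale, and $w$ denotes the final weights. Put
$$\mathrm{Alg}=\mathbb E\sum_t\langle p_t,G_t\rangle,\qquad \Gamma=2Jcm+\sum_W\varepsilon_W=\tilde O\big(K^4T/n+K^5V\big).$$

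**Upper bound on the total weight.** Weights never decrease, and $e^z-1\le z+z^2$ on $[0,1]$. Hence
$$\ln\|w\|_1\le\ln|\Pi|+\eta\sum_W\big\langle q_W,\hat g_W+\eta\hat g_W^2\big\rangle.$$

Suppose $W$ is calm, of scale $j$. Then $\mathbb E\langle q_W,g_W\rangle\le4c$ by (2) and (9). By Lemma 1(ii) and Lemma 4(a,b), its summand has mean at most
$$\mathbb E\sum_{t\in W}\langle p_t,g_t^j\rangle+3\varepsilon_W.$$

Suppose $W$ is not calm. By Lemma 1(i) and Lemma 4(a), its summand has mean at most $2\,\mathbb E\langle q_W,g_W\rangle+2\varepsilon_W$. By (2) and (9), $\mathbb E\langle q_W,g_W\rangle$ is at most $2c$ times the number of maximal calm windows inside $W$.

Since $\sum_jg_t^j\le G_t$, summing over $W$ yields
$$\mathbb E\ln\|w\|_1\le\ln|\Pi|+\eta(\mathrm{Alg}+3\Gamma).\tag{10}$$

**Lower bound on the weight of a policy.** By concavity, $\ln(1+\rho(e^z-1))\ge\rho z$ for $\rho\in[0,1]$. Thus
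$$\ln w(\pi)\ge\eta\sum_W\rho_W(\pi)\hat g_W(\pi).$$
Windows of a given scale are disjoint, so
$$\sum_W(1-\rho_W(\pi))\le\sum_W\ln\frac1{\rho_W(\pi)}\le J\ln w(\pi).$$
By (2) and (9),
$$\sum_{W\text{ calm}}\mathbb Eg_W(\pi)\ge\sum_tG_t(\pi)-2cm.$$
Apply Lemma 4(c) to the calm windows and drop the others. Since $2\eta RJc\le1/n$, we obtain
$$\Big(1+\frac1n\Big)\mathbb E\ln w(\pi)\ge\eta\Big(\sum_tG_t(\pi)-\Gamma\Big).\tag{11}$$

Combining (10), (11) and Lemma 2 gives
$$\mathrm{Reg}_T\le\frac{2\ln|\Pi|}{\eta}+7\Gamma+\frac Tn=\tilde O\Big(K^5n\ln|\Pi|+\frac{K^4T}{n}+K^5V\Big).$$
The theorem follows because $n=\Theta(\sqrt{T/\ln|\Pi|})$. ∎

## Appendix F. Proofs of Theorems 7 and 8

Both constructions draw the whole sequence of MDPs at random before the game. Averaging then yields a fixed sequence.

**Proof of Theorem 7.** Let $z=14+\lceil\log_2T\rceil$ and $A=2z$. Regardless of the action, the first step enters a lock in state $0$ with probability $1/u$. Otherwise it enters an absorbing state with no reward.

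The lock has $z$ steps and states $\{0,1\}$. Under a key $\kappa\in\{0,1\}^{z\times A}$, action $a$ at step $h$ moves state $s$ to $s\oplus\kappa(h,a)$. Draw independent uniform keys $\kappa_0,\dots,\kappa_m$ and a uniform secret $a^\star\in[A]^z$. Put $b_l=\bigoplus_h\kappa_l(h,a^\star_h)$.

Period $l\in[m]$ has two halves of $u$ rounds each.

- In the first half, rewards are zero and the transition probabilities move linearly from those of $\kappa_{l-1}$ to those of $\kappa_l$.
- In the second half, the key is $\kappa_l$, and ending the lock in state $b_l$ earns reward one.

After period $m$, transitions are constant and rewards are zero. The stated bounds on movement hold.

Playing $a^\star$ earns reward one at every entry into the lock during a second half. So the regret is at least the expected number of periods in which the learner's first such entry earns zero.

Consider a null experiment in which the $b_l$ are independent uniform bits. There this expectation is at least $m(1-1/e)/2$.

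In both experiments, reveal $\kappa_l(h,a)$ whenever action $a$ is taken at lock step $h$ in a round involving that key. The bit $b_l$ is independent of any set of key entries that omits some $(h,a^\star_h)$. The experiments can thus be coupled until all $z$ of these entries are revealed for some key.

In the null experiment, $a^\star$ is independent of the interaction. A key is involved in at most $3u$ rounds. The lock is entered in at least $z$ of them with probability at most $3^z/z!\le2^{-z}$. Otherwise at most half the actions are tried at each step, and they cover $a^\star$ with probability at most $2^{-z}$.

The coupling therefore fails with probability at most $2(m+1)2^{-z}\le2^{-13}$, and
$$\mathrm{Reg}_T\ge m\big((1-1/e)/2-2^{-13}\big)\ge m/4.\qquad∎$$

**Proof of Theorem 8.** Let $z=\lceil\log_2(4T)\rceil$, $d=16z^2$ and $A=2d$. The state is a counter that starts at zero and is updated $d$ times. Draw a uniform secret $a^\star\in[A]^d$ and independent uniform bits $\kappa_{t,h}$.

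At step $h$ of round $t$, action $a_h^\star$ adds a fresh uniform bit to the counter, and every other action adds $\kappa_{t,h}$. The final state $s$ earns
$$\mathbf 1\Big\{\Big|s-\sum_h\kappa_{t,h}\Big|\ge z\Big\}.$$

The policy $\pi^\star$ that plays $a^\star$ has constant transitions. Under it, $s-\sum_h\kappa_{t,h}+d$ is binomial with parameters $2d$ and $1/2$. So it earns zero with probability at most $2z/\sqrt{\pi d}<1/2$, and its expected total reward is at least $T/2$.

The learner sees independent uniform increments whatever it plays. It earns zero in any round where fewer than $z$ of its actions match $a^\star$. Until the first round with at least $z$ matches, its interaction can therefore be coupled with a reward-free one that is independent of $a^\star$.

In that interaction, a given round has at least $z$ matches with probability at most $\binom dzA^{-z}\le2^{-z}\le1/(4T)$. The learner thus earns a nonzero total with probability at most $1/4$. Its expected reward is at most $T/4$, so its regret against $\pi^\star$ is at least $T/4$. ∎
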